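# A short proof of the variance bound for regression on quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A label of a quantum state can be predicted by the expectation of an observable trained to have small bias and small variance. Kardashin, Balkybek, Palyulin, and Antipin characterized the optimal observable by an operator equation. From it they derived an upper bound on the total variance and the impossibility of unbiased prediction. We obtain these consequences without the operator equation. Their variance bound follows in one line by comparison with a constant observable. Shifting and rescaling the eigenvalues gives a scalar identity which yields the other consequences and a bound four times smaller. The new bound holds for every ratio of the weights in the cost function, and for every ratio it is attained.

## I. Introduction

Many tasks in quantum machine learning ask for a real number attached to a quantum state, such as a channel parameter or an entanglement measure. If this number is read off as the expectation of an observable, the variance of the observable determines how many measurements are needed. It is therefore natural to penalize the variance during training [1, 2].

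The main analytical result of Ref. [1], given in its Section IV and Appendix E, describes the observable minimizing such a penalized cost. In particular, let the labels be uniform on an interval of length $L$, and let $k$ be the ratio of the least-squares weight to the variance weight. Then the average variance of the optimal observable is at most $kL^2/12$, provided that $k\leqslant 1$.

Here we give a simpler proof of this result in full. The idea is that an optimal observable cannot be improved by an affine change of its eigenvalues, and such a change acts trivially on both terms of the cost. The argument also removes the condition $k\leqslant1$ and replaces $1/12$ by the best possible constant $1/48$.

Section II fixes the notation and states the theorem, and Section III compares our argument with earlier ones. The proof occupies Section IV. Section V shows that the bound is attained and extends it to variational circuits. We close with a discussion in Section VI.

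## II. Methods

### A. Problem statement

Let $\rho_\alpha$ be density operators on a finite-dimensional Hilbert space, depending measurably on a label $\alpha\in[a,b]$, with $L=b-a>0$. We write

$$
\mathbb E[f]=\frac1L\int_a^b f(\alpha)\,d\alpha,\qquad
\bar\alpha=\mathbb E[\alpha]=\frac{a+b}{2},\qquad
\sigma^2=\mathbb E[(\alpha-\bar\alpha)^2]=\frac{L^2}{12}.
$$

A Hermitian operator $H=\sum_i x_i\Pi_i$, with eigenvalues $x_i$ and eigenprojectors $\Pi_i$, has the prediction $\mathsf a_H(\alpha)=\operatorname{Tr}\rho_\alpha H$ and the variance

$$
\Delta^2_\alpha H=\operatorname{Tr}\rho_\alpha H^2-\mathsf a_H^2
=\sum_i (x_i-\mathsf a_H)^2\operatorname{Tr}\rho_\alpha\Pi_i\geqslant0. \tag{1}
$$

Given weights $w_{\rm ls},w_{\rm var}>0$, put $k=w_{\rm ls}/w_{\rm var}$. Up to the factor $Lw_{\rm var}$, the cost function of Ref. [1] is

$$
F(H)=k\,\mathbb E[(\alpha-\mathsf a_H)^2]+V(H),\qquad V(H)=\mathbb E[\Delta^2_\alpha H]. \tag{2}
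$$

The total variance of $H$ is $LV(H)$. We call $H_0$ *optimal* if it minimizes $F$ over all Hermitian operators. Such an operator exists, since a non-negative polynomial of degree at most two on a finite-dimensional real vector space attains its minimum. Throughout, $\mathsf a$ stands for $\mathsf a_{H_0}$.

### B. Properties of the optimal observable

Reference [1] presents its results as a sequence of formulas. We collect them in one statement, with the variance bound in strengthened form.

**Theorem.** Let $k>0$ and $\tilde\rho=\mathbb E[\rho_\alpha]$.

(i) A Hermitian operator $H_0$ is optimal if and only if

$$
\tfrac12(\tilde\rho H_0+H_0\tilde\rho)=\mathbb E\big[\big(\mathsf a+k(\alpha-\mathsf a)\big)\rho_\alpha\big]. \tag{3}
$$

(ii) An optimal $H_0$ satisfies $\mathbb E[\mathsf a]=\bar\alpha$, that is, $\int_a^b\mathsf a\,d\alpha=(b^2-a^2)/2$.

(iii) An optimal $H_0$ satisfies $V(H_0)\leqslant k\sigma^2/4=kL^2/48$.

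(iv) An optimal $H_0$ satisfies $V(H_0)=k\,\mathbb E[\alpha\mathsf a-\mathsf a^2]$.

(v) An optimal $H_0$ is biased: $\mathsf a(\alpha)\neq\alpha$ on a set of labels of positive measure.

(vi) For $k=1$, the cost $F$ is the Bayesian mean squared error with the flat prior.

Statements (i), (ii), and (iv) are Eqs. (40), (42), and (45) of Ref. [1], while (v) and (vi) appear in its Sections IV B and IV C. Its variance bound, Eq. (43), reads

$$
LV(H_0)\leqslant k\left(\frac{b^3-a^3}{3}-\frac{(b^2-a^2)^2}{4L}\right)=\frac{kL^3}{12}\qquad (k\leqslant1), \tag{4}
$$

and is contained in (iii).

## III. Relation to the literature

The only derivation of (4) known to us is the original one [1]. It starts from Eq. (3) and takes its trace twice, once after multiplication by $H_0$. The assumption $k\leqslant1$ and an operator convexity inequality then bound $\operatorname{Tr}\tilde\rho H_0^2$ by $\mathbb E[\alpha\mathsf a]$. The Cauchy–Schwarz inequality and a second use of convexity turn this into an explicit bound on $\operatorname{Tr}\tilde\rho H_0^2$, which is substituted back to bound $\mathbb E[\alpha\mathsf a]$. Finally, $\mathbb E[\mathsf a^2]$ is bounded from below by Jensen's inequality and (ii).

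Our proof of (ii)–(v) uses none of these steps, including Eq. (3) itself. For (i) and (vi) we claim no new idea. They are direct expansions, as in Ref. [1], and are included for completeness.

Later work applies the same perturbation method to unbiased observables [3] and to families of states randomized by local unitaries [4]. Reference [4] also solves the problem within a prescribed linear span of observables. The case $k=1$ goes back to Personick [5], and its description as an orthogonal projection can be found in Refs. [6, 7].

Our ingredients are standard in other settings. Comparing a regularized minimizer with a trivial predictor is routine in learning theory [8]. The factor $1/4$ is the one in the Tikhonov estimate $\lambda\|x_\lambda\|^2\leqslant\|y\|^2/4$ for the minimizer $x_\lambda$ of $\|Ax-y\|^2+\lambda\|x\|^2$ [9]. Rescaling an estimator to trade bias for variance is the classical idea of shrinkage, applied to classical shadows in Ref. [10]. Statement (v) parallels the theorem of Blackwell and Girshick that an unbiased Bayes estimate under quadratic loss has zero risk (see Ref. [11]). Our contribution is to apply these ideas to the cost (2), and no result of the cited works is used in the proof.

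## IV. Theoretical arguments

### A. Equation for the optimal observable

For Hermitian $H_0$ and $Y$ and real $t$, expanding the squares in (1) and (2) gives

$$
F(H_0+tY)=F(H_0)+2t\operatorname{Tr}GY+t^2\big(k\,\mathbb E[\mathsf a_Y^2]+V(Y)\big),
$$

where the Hermitian operator $G$ is the left side of (3) minus the right side. The last term is non-negative, so $G=0$ implies optimality. If $G\neq0$, then $Y=-G$ and a small $t>0$ lower the cost. This proves (i), which is not used again in Section IV B.

### B. Upper bound on the total variance

Let $H_0$ be optimal. The constant observable $\bar\alpha\mathbb 1$ has zero variance, so

$$
V(H_0)\leqslant F(H_0)\leqslant F(\bar\alpha\mathbb 1)=k\sigma^2=\frac{kL^2}{12}. \tag{5}
$$

This is already the bound (4), for every $k$.

To obtain (ii)–(v), fix a real number $c$ and stretch the spectrum about it:

$$
H_t=H_0+t(H_0-c\mathbb 1).
$$

The prediction becomes $\mathsf a+t(\mathsf a-c)$, and the variance is multiplied by $(1+t)^2$. Thus

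$$
F(H_t)=k\,\mathbb E\big[\big(\alpha-\mathsf a-t(\mathsf a-c)\big)^2\big]+(1+t)^2V(H_0).
$$

The derivative at $t=0$ must vanish, which gives

$$
\boxed{\;V(H_0)=k\,\mathbb E\big[(\alpha-\mathsf a)(\mathsf a-c)\big]\quad\text{for every }c\in\mathbb R.\;} \tag{6}
$$

The four statements can be read off from this identity.

- The left side does not depend on $c$, so $\mathbb E[\alpha-\mathsf a]=0$. This is (ii).
- For $c=\bar\alpha$, the two factors add up to $\alpha-\bar\alpha$. The inequality $uv\leqslant(u+v)^2/4$ then gives $V(H_0)\leqslant k\sigma^2/4$. This is (iii).
- The choice $c=0$ is (iv).
- If $\mathsf a=\alpha$ almost everywhere, then $V(H_0)=0$. By (1), zero variance forces the prediction to be an eigenvalue. Hence almost every $\alpha\in[a,b]$ is one of the finitely many eigenvalues of $H_0$, which is impossible. This is (v).

Since $uv=(u+v)^2/4$ only for $u=v$, equality in (iii) holds exactly when

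$$
\mathsf a(\alpha)=\frac{\alpha+\bar\alpha}{2}\quad\text{almost everywhere.} \tag{7}
$$

### C. Comparison with the Bayesian approach

For each label, $(\alpha-\mathsf a_H)^2+\Delta^2_\alpha H=\operatorname{Tr}\rho_\alpha(H-\alpha\mathbb 1)^2$. At $k=1$ we therefore have

$$
F(H)=\mathbb E\big[\operatorname{Tr}\rho_\alpha(H-\alpha\mathbb 1)^2\big],
$$

which is the Bayesian mean squared error with the flat prior. Accordingly, (3) becomes Personick's equation $\frac12(\tilde\rho H_0+H_0\tilde\rho)=\mathbb E[\alpha\rho_\alpha]$. This proves (vi) and completes the proof of the theorem. ∎

## V. Results

This section contains two complements, neither of which is needed for the theorem.

### A. Saturation of the bound

The constant in (iii) cannot be improved for any $k>0$. It suffices to consider $[a,b]=[0,1]$, since the substitutions $\alpha\mapsto a+L\alpha$ and $H\mapsto a\mathbb 1+LH$ multiply both $F$ and $V$ by $L^2$.

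Choose an integer $n\geqslant2/k$, so that

$$
q=\frac{n+2}{n(k+1)}\leqslant1.
$$

In an orthonormal basis $|0\rangle,\dots,|n\rangle,|e\rangle$, let

$$
\rho_\alpha=q\sum_{j=0}^n p_j(\alpha)|j\rangle\langle j|+(1-q)|e\rangle\langle e|,\qquad
p_j(\alpha)=\binom nj\alpha^j(1-\alpha)^{n-j},
$$

and

$$
H_0=\frac12\mathbb 1+\frac{k+1}{2(n+2)}\sum_{j=0}^n\Big(j-\frac n2\Big)|j\rangle\langle j|.
$$

Because $\sum_j jp_j=n\alpha$, the prediction is $\mathsf a=\frac12+\frac12\big(\alpha-\frac12\big)$, which is (7). It remains to check that $H_0$ is optimal.

We have $\mathsf a+k(\alpha-\mathsf a)=\frac12+\frac{k+1}{2}\big(\alpha-\frac12\big)$. The beta integrals behind Laplace's rule of succession give

$$
\mathbb E[p_j]=\frac1{n+1},\qquad
\mathbb E\big[\big(\alpha-\tfrac12\big)p_j\big]=\frac{j-n/2}{(n+1)(n+2)}.
$$

Both sides of (3) are therefore diagonal, with the entry

$$
\frac{q}{n+1}\left(\frac12+\frac{(k+1)(j-n/2)}{2(n+2)}\right)
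$$

at $|j\rangle$ and the entry $(1-q)/2$ at $|e\rangle$. So $H_0$ is optimal by (i), and $V(H_0)=k/48$.

### B. Finite training sets and variational circuits

In practice [1], one minimizes the cost on a training set $\{\rho_{\alpha_j},\alpha_j\}_{j=1}^T$ over observables

$$
H(\boldsymbol x,\boldsymbol\theta)=\sum_i x_i\Pi_i(\boldsymbol\theta),\qquad \sum_i\Pi_i(\boldsymbol\theta)=\mathbb 1.
$$

The orthogonal projectors $\Pi_i(\boldsymbol\theta)$ come from a parametrized circuit, and the $x_i$ are free real parameters. A minimizer within such a family need not satisfy (3).

The derivation of (6) still applies. Let $\mathbb E$ now denote the average over the training set. The deformation $H_t$ is the substitution $x_i\mapsto x_i+t(x_i-c)$, which leaves the circuit unchanged. Hence (6) holds at every point where the cost is stationary in $\boldsymbol x$, whatever the value of $\boldsymbol\theta$. At every such point,

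$$
\frac1T\sum_{j=1}^T\Delta^2_{\alpha_j}H\leqslant\frac{k}{4T}\sum_{j=1}^T(\alpha_j-\bar\alpha)^2,
\qquad \bar\alpha=\frac1T\sum_{j=1}^T\alpha_j. \tag{8}
$$

Statements (ii) and (iv) hold for the training averages as well. The prediction is biased on at least one training state whenever there are more distinct labels than measurement outcomes.

## VI. Discussion

The variance bound, the two integral identities, and the unavoidable bias found in Ref. [1] all follow from the freedom to shift and rescale the measurement outcomes. This is why they survive a restricted circuit, a finite training set, and convergence to a local minimum.

To keep the average variance at most $\epsilon$, it is enough to take $k\leqslant48\epsilon/L^2$, in place of the condition $k\leqslant\min(1,12\epsilon/L^2)$ of Ref. [1]. By Section V A, no larger $k$ works for all families of states. For a particular family the variance may be much smaller, especially at large $k$, and finding it requires information about the states, for example through Eq. (3).
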